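\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{maincor}[mainthm]{Corollary}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{proofpart}{Part}

\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathbb N}
\newcommand{\TM}{\mathsf M}
\newcommand{\Lrel}{\mathcal L_\infty}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Dig}{\mathrm{Dig}}
\newcommand{\Drop}{\mathrm{Drop}}
\newcommand{\Stop}{\mathrm{Stop}}
\newcommand{\Rec}{\mathrm{Rec}}

\title{Validity and Satisfiability in Probability Logic\\
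with One Binary Relation and a Real Error Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\epsilon$-logic of Terwijn and Kuyper, $\exists$ is classical and
$\forall$ means ``on a set of measure at least $1-\epsilon$.'' Yang proved that
satisfiability and validity over finite models are $\Sigma^0_1$- and
$\Pi^0_1$-complete, provided that $\epsilon\in(0,1)$ is rational and the
language has infinitely many unary predicates and enough binary ones. He left
open the cases of finite languages, irrational $\epsilon$, and countable models.

We prove that one binary relation suffices, without equality or unary
predicates, for every polynomial-time computable $\epsilon\in(0,1)$. Under the
same hypotheses, satisfiability and validity over countable models are
$\Sigma^1_1$- and $\Pi^1_1$-complete.

When relations of all arities are allowed, we treat every real
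$\epsilon\in(0,1)$. The completeness results hold for satisfiability if
$1-\epsilon$ can be approximated from below in nondeterministic exponential
time, and for validity if $\epsilon$ can. Otherwise the finite, countable and
unrestricted problems coincide and have the Turing degree of $\epsilon$. In
particular, there are computable $\epsilon$ for which relational
$\epsilon$-logic is decidable.
\end{abstract}

\section{Introduction}

A universal statement that has been tested on random examples can only be
trusted up to some error. Terwijn \cite{Terwijn} built a logic on this
observation, and Kuyper and Terwijn \cite{KT} developed its model theory. Its
models carry probability measures, and $\forall x\,\phi(x)$ asserts that $\phi$
holds with probability at least $1-\epsilon$. We follow Yang \cite{Yang} in
calling it $\epsilon$E-logic. Since $\exists$ keeps its classical meaning,
validity and satisfiability are not dual and must be studied separately.
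The dual of $\epsilon$E-validity is satisfiability in a second logic,
$\epsilon$F-logic, where $\forall$ is classical and $\exists$ means ``with
probability greater than $\epsilon$.''

Table \ref{tab:old} collects the earlier results, as recorded in \cite{Yang}.
The tuples list the numbers of unary, binary and ternary predicates used. Each
result assumes that $\epsilon$ is rational and uses infinitely many unary
predicates.

\begin{table}[h]
\centering
\begin{tabular}{c|cc}
\hline\hline
 & $\epsilon$E-satisfiability & $\epsilon$E-validity\\ \hline
finite & $\Sigma^0_1$-complete $\langle\omega,3\rangle$ \cite{Yang}
       & $\Pi^0_1$-complete $\langle\omega,1\rangle$ \cite{Yang}\\
countable & open & $\Sigma^0_1$-hard $\langle\omega,1\rangle$ \cite{Yang}\\
unrestricted & $\Sigma^1_1$-complete $\langle\omega,6,2\rangle$ \cite{Ksat}
       & $\Pi^1_1$-hard $\langle\omega,3,2\rangle$ \cite{Kval}\\
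\hline\hline
\end{tabular}
\caption{Earlier results, for rational $\epsilon\in(0,1)$}
\label{tab:old}
\end{table}

The first row is the main theorem of \cite{Yang}. Sections 4.1, 4.2 and 4.4 of
that paper ask what happens over countable models, in finite languages, and for
irrational $\epsilon$. Our first theorem addresses all three questions.

\begin{mainthm}\label{thm:A}
Let $\epsilon\in(0,1)$ be polynomial-time computable. In every language that
contains a relation symbol of arity at least two, the problems of
$\epsilon$E-logic have the following complexities.
\begin{center}\upshape
\begin{tabular}{c|cc}
\hline\hline
 & $\epsilon$E-satisfiability & $\epsilon$E-validity\\ \hline
finite & $\Sigma^0_1$-complete & $\Pi^0_1$-complete\\
countable & $\Sigma^1_1$-complete & $\Pi^1_1$-complete\\
unrestricted & $\Sigma^1_1$-hard & $\Pi^1_1$-hard\\
\hline\hline
\end{tabular}
\end{center}
\end{mainthm}

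This covers all rational and algebraic $\epsilon$, as well as numbers such as
$1/e$. The arity cannot be lowered, since equality-free monadic relational
languages are decidable for rational $\epsilon$ \cite[Section 3.2]{Yang}.

Yang suggested that his results might hold for every $\epsilon$. They do not.
Call a real \emph{NE-approximable} if lower bounds for it can be certified, to
$n$ binary places, in nondeterministic time $2^{O(n)}$ (Definition
\ref{def:test}). Let $\Lrel$ be the language with infinitely many relation
symbols of each arity and no function or constant symbols. Equality may be
present or absent.

\begin{mainthm}\label{thm:B}
Let $\epsilon\in(0,1)$ and $\mathrm X\in\{\mathrm E,\mathrm F\}$. Put
$\theta=1-\epsilon$ if $\mathrm X=\mathrm E$, and $\theta=\epsilon$ if
$\mathrm X=\mathrm F$. The following holds in $\Lrel$.
\begin{enumerate}
\item If $\theta$ is NE-approximable, then $\epsilon$X-satisfiability is
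$\Sigma^0_1$-complete over finite models, $\Sigma^1_1$-complete over countable
models, and $\Sigma^1_1$-hard over all models.
\item Otherwise, every $\epsilon$X-satisfiable sentence has a finite model, and
$\epsilon$X-satisfiability is Turing equivalent to $\epsilon$.
\end{enumerate}
\end{mainthm}

So for computable $\epsilon$, Yang's completeness theorem holds in $\Lrel$
exactly when $\theta$ is NE-approximable, and the problem is decidable in all
other cases. Such cases exist.

\begin{maincor}\label{cor:C}
Every open subinterval of $(0,1)$ contains a computable $\epsilon$ for which
$\epsilon$E-satisfiability and $\epsilon$E-validity in $\Lrel$ are decidable,
over finite, countable and unrestricted models.
\end{maincor}

The closest earlier arguments are those of Kuyper \cite{Ksat,Kval} and Yang
\cite{Yang}. From them we take the plan of running a computation along a chain
of sets whose measures are prescribed by the sentence. Yang prescribes these
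measures by playing rational thresholds against one another. This is not
available for irrational $\theta$, so our axioms are at first known to hold only
up to a slack $\eta$ that depends on the model. We use a chain whose measures
decay polynomially, so that about $\eta^{-1/4}$ of its links can still be
trusted. These links suffice to check the digits of $\theta$ to an accuracy
that contradicts $\eta>0$. The last step is modeled on exact penalty arguments
in optimization.

The appearance of nondeterministic exponential time parallels the
characterization of spectra by Jones and Selman \cite{JS} and Fagin
\cite{Fagin}. Abadi and Halpern \cite{AH} proved high undecidability for
first order logics of probability, but their languages have both classical
quantifiers and arithmetic on probabilities. Related undecidability results for
densities in graphs and hypergraphs are due to Hatami and Norine \cite{HN} and
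Li and Liu \cite{LL}.

Section \ref{sec:logics} recalls the two logics and gives two translations: one
expresses linear inequalities between measures, and the other reduces the
language to one relation. Sections \ref{ssec:programs} and \ref{ssec:hard}
prove the lower bounds, and Section \ref{ssec:def} the upper bounds. Section
\ref{ssec:rest} treats the remaining values of $\epsilon$. Section
\ref{sec:future} lists open questions.

\subsection{Notation and Prerequisites}

\subsubsection{Logic}
Signatures are computable, and hardness refers to many-one reductions. The
number $\epsilon$ is fixed and is not part of the input. We write
$\|\phi\|\in\{0,1\}$ for a truth value. Logarithms are to base $2$.

The set of primitive recursive trees $T\subseteq\N^{<\N}$ with an infinite
branch is $\Sigma^1_1$-complete. We also use Fagin's theorem \cite{Fagin} in
Leivant's normal form \cite{Leivant}: every NP set of nonempty binary words is
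defined by a sentence $\exists\vec R\,\forall\vec x\,\psi$. Here $\psi$ is
quantifier-free, and may use the relations $\vec R$, the letter predicate,
order, successor, and the first and last positions.

\subsubsection{Measure Theory}
We need three facts about standard Borel spaces \cite{Kechris}. Analytic sets
are universally measurable. If $H\subseteq Y\times Y'$ is analytic and $\D$ is a
Borel probability measure on $Y'$, then $\{y:\D(H_y)\ge t\}$ is analytic, where
$H_y$ is the section at $y$ (Kond\^o--Tugu\'e). Finally, some universally
measurable function chooses a point from each nonempty $H_y$ (Jankov--von
Neumann).

\subsubsection{Computable Reals}
For a binary word $w=w_0\cdots w_{n-1}$, let $0.w=\sum_i w_i2^{-i-1}$.

\begin{defn}\label{def:test}
A \textbf{test} for $\theta\in[0,1]$ is a set $W$ of binary words such that
\[
0.w\le\theta\ \Longrightarrow\ w\in W\ \Longrightarrow\ 0.w\le\theta+2^{-|w|}.
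\]
We call $\theta$ \textbf{NE-approximable} if it has a test in
$\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$.
\end{defn}

The largest word of length $n$ in a test gives $\theta$ to within $2^{-n}$.
Hence NE-approximable reals are computable. A real $\theta$ is
\emph{polynomial-time computable} if a rational $q_n$ with
$|q_n-\theta|\le2^{-n-1}$ can be found in time polynomial in $n$. In that case
$\{w:0.w\le q_{|w|}+2^{-|w|-1}\}$ is a test in P, and $1-\theta$ has one too.
For a fixed computable real, rational or not, comparison with rationals is
decidable and a binary expansion is computable.

\section{Probability Logics}\label{sec:logics}

\subsection{E-logic and F-logic}

Fix $\epsilon\in(0,1)$. A formula is evaluated in a structure $\M$, with
universe $M$ and probability measure $\D$, after its negations have been pushed
to the atoms. Literals, $\land$ and $\lor$ are classical. In
$\epsilon$E-logic, $\exists$ is classical and $\forall x\,\phi$ means
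$\D(x:\phi)\ge1-\epsilon$. In $\epsilon$F-logic, $\forall$ is classical and
$\exists x\,\phi$ means $\D(x:\phi)>\epsilon$.

We handle both logics together. Let X be E or F, and let the \emph{threshold}
$\theta$ be as in Theorem \ref{thm:B}. We write $\mathsf Q$ for the
probabilistic quantifier. Thus $\mathsf Qx\,\phi$ means $\D(x:\phi)\rhd\theta$,
where $\rhd$ is $\ge$ for E and $>$ for F.

\begin{defn}
The pair $(\M,\D)$ is an \textbf{$\epsilon$-model} if its relations and
functions are measurable for the product $\sigma$-algebras, and every subset of
$M$ defined with parameters under the above semantics is measurable. A
\textbf{model of $\phi$} is an $\epsilon$-model in which $\phi$ is
$\epsilon$X-true.
\end{defn}

Satisfiability and validity over finite, countable or all $\epsilon$-models are
defined as usual; countable includes finite. Over each class, $\phi$ is
$\epsilon$E-valid iff $\neg\phi$ is not $\epsilon$F-satisfiable. It is therefore
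enough to study $\epsilon$X-satisfiability. In a countable model we may assume
that all sets are measurable \cite[Proposition 2.3.4]{Yang}.

A \emph{Borel model} is a Borel structure on a standard Borel space with a
completed Borel probability measure. By induction its $\epsilon$E-definable sets
are analytic, so it is an $\epsilon$-model for every $\epsilon$ (cf.\
\cite{KT}). All models that we construct are Borel. Our results thus also apply
to \emph{normal} validity, which refers only to pairs that are
$\epsilon$-models for every $\epsilon$.

Until Section \ref{ssec:def}, formulas are relational and equality-free. Their
truth is unchanged if a point is split into finitely many copies sharing its
measure, or if the model is multiplied by a finite probability space. In both
operations the relations are pulled back.

\subsection{Linear Sentences}

\begin{defn}
A \textbf{step term} $L(\vec x,y)$ is a rational linear combination of truth
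values of quantifier-free formulas that always takes values in $[-1,1]$.
\textbf{Linear formulas} are built from quantifier-free formulas and
expressions $\int L\,dy\ge0$ by $\land$, $\lor$ and a quantifier $\mathsf A$.

For $\eta\ge0$, we define \textbf{$\eta$-truth} as follows. The expression
$\int L\,dy\ge0$ is $\eta$-true if $\int L\,d\D(y)\ge-\eta$. The formula
$\mathsf Ay\,\phi$ is $\eta$-true if $\phi$ is $\eta$-true for all $y$ outside
some set of measure at most $\eta$. The other clauses are classical.
\end{defn}

An $\eta$-true formula remains true when $\eta$ increases. To express integrals
we use several copies of a model, as in the inter-reductions of Kuyper and
Terwijn \cite{KT,Kval}.

Fix $K\ge1$ and new unary predicates indexed by $1,\dots,K-1$. Let the
\emph{color} $\col(y)$ be the least index of such a predicate that holds at
$y$, or $0$ if there is none. Given $\M$, let $\M^{[K]}$ be its product with the
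uniform space $\{0,\dots,K-1\}$, where the $i$th new predicate says that the
second coordinate is $i$.

Let $\Gamma_0\le\Gamma_1$ be step terms that do not mention colors and take
values in $\{0,\frac1K,\dots,1\}$. Let $\psi(\vec x,y)$ be any first order
formula. Let $\Gamma$ equal $\Gamma_1$ where $\psi$ is $\epsilon$X-true, and
$\Gamma_0$ elsewhere. Writing $\col_i(y)=(\col(y)+i)\bmod K$, define
\[
\Av(\Gamma):=\bigwedge_{i<K}\mathsf Qy\,
\bigl[\col_i(y)<K\Gamma_0\ \lor\ (\psi\land\col_i(y)<K\Gamma_1)\bigr].
\]
The two inequalities can be written as quantifier-free formulas.

\begin{lma}[averaging]\label{lma:av}
In every $\epsilon$-model, $\Av(\Gamma)$ implies $\int\Gamma\,d\D(y)\rhd\theta$.
The converse holds in $\M^{[K]}$ if the truth of $\psi$ does not depend on
second coordinates.
\end{lma}

\begin{proof}
A point $y$ belongs to exactly $K\Gamma(\vec x,y)$ of the $K$ sets being
measured. So the integral is the average of their measures. Under the additional
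hypothesis these measures are equal.
\end{proof}

\begin{exmp}\label{ex:q}
For a rational constant $q\in(0,1)$, the sentence $\Av(q)$ is satisfiable iff
$q\rhd\theta$, and then it has a finite model.
\end{exmp}

Now fix positive rationals $r,\lambda,\kappa$ with $\kappa\le r$ and
$r+2\lambda+\kappa\le1$. Fix a unary predicate $A$ and a quantifier-free formula
$\nu(u,y)$, and put $v(u)=\D(y:\nu(u,y))$. The \emph{slack} of a model is
\begin{equation}\label{eq:slack}
\eta^*=\frac{r+\lambda\beta-\theta}{\kappa},\qquad\text{where}\quad
\beta=\begin{cases}\D(A)&\text{for E},\\ \D(A)+\inf_u v(u)&\text{for F}.\end{cases}
\end{equation}

\begin{lma}[translation]\label{lma:tr}
From these data and a linear sentence $\Phi$ one can compute $K$ and a first
order sentence $\Phi^{\mathrm X}$ with the following properties.
\begin{enumerate}
\item In every model of $\Phi^{\mathrm X}$, the sentence $\Phi$ is
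$\max(\eta^*,0)$-true.
\item Let $\M$ be a Borel model in which $\Phi$ is $0$-true,
$r+\lambda\D(A)=\theta$, and $v>0$ everywhere. Then $\M^{[K]}$ is a model of
$\Phi^{\mathrm X}$.
\end{enumerate}
\end{lma}

\begin{proof}
Let $K$ be a common denominator of $r,\lambda,\kappa$ and the values of
$\kappa L$, for all step terms $L$ in $\Phi$. Put
\[
[L]:=\begin{cases}
\Av\bigl(r+\lambda\|A(y)\|+\kappa L\bigr)&\text{for E},\\
\forall u\,\Av\bigl(r+\lambda\|A(y)\|+\lambda\|\nu(u,y)\|+\kappa L\bigr)&\text{for F},
\end{cases}
\]
with $u$ a new variable. Recursively replace $\int L\,dy\ge0$ by $[L]$, and
$\mathsf Ay\,\phi$ by $[\,\|\phi^{\mathrm X}\|-1\,]$. In the second case
$\phi^{\mathrm X}$ plays the role of $\psi$ in the definition of $\Av$.

By Lemma \ref{lma:av}, $[L]$ implies $\int L\ge-\eta^*$. This gives (1) by
induction. In $\M^{[K]}$, the same lemma shows inductively that no translated
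formula depends on second coordinates. Under the hypotheses of (2), it also
shows that $\int L\ge0$ implies $[L]$. For F, the strict inequality comes from
$v(u)>0$. This gives (2) by induction.
\end{proof}

\subsection{A Single Binary Relation}

Consider a finite language of unary predicates $P_1,\dots,P_p$ and binary
relations. For X = E we allow a distinguished binary symbol $\approx$. For every
other binary symbol $R$, fix a Boolean combination $\delta_R(x,y)$ of unary
atoms. Fix also a rational $\gamma>0$.

\begin{defn}
A Borel model is \textbf{oriented}, with respect to these data, if
\begin{enumerate}
\item $R\subseteq\delta_R$ for each $R$, and the sets $\delta_R$ and their
transposes are all pairwise disjoint;
\item some point $\iota$ of measure at least $\gamma$ satisfies no $P_i$ and
occurs in no pair of any $\delta_R$;
\item the relation $\approx$, if present, is reflexive and symmetric.
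\end{enumerate}
\end{defn}

\begin{lma}\label{lma:one}
Let $\epsilon$ be computable. From the data above and a sentence $\Psi$ one can
compute a sentence $\Psi^\circ$ in a single binary relation $J$ such that:
\begin{enumerate}
\item every model of $\Psi^\circ$ yields a model of $\Psi$ on the same measure
space;
\item every oriented model of $\Psi$ yields a Borel model of $\Psi^\circ$, which
is finite or countable if the given model is.
\end{enumerate}
\end{lma}

\begin{proof}
Let $\Psi'(z_1,\dots,z_p)$ result from $\Psi$ by the substitutions
\begin{align*}
P_i(x)&:=J(z_i,x)\land\neg J(x,x),\\
R(x,y)&:=J(x,y)\land\delta_R(x,y),\\
x\approx y&:=\bigl(J(x,y)\leftrightarrow J(y,x)\bigr),
\end{align*}
where the first is also applied inside $\delta_R$. These formulas are
quantifier-free, so any tuple satisfying $\Psi'$ defines a model of $\Psi$.

Conversely, take an oriented model of $\Psi$. Split $\iota$ into points
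$e_1,\dots,e_p$ of equal measure, which we call marked. Let $J(x,x)$ hold iff
$x$ is marked. For unmarked $x$, let $J(e_i,x)$ hold iff $P_i(x)$. On
$\delta_R$, let $J$ agree with $R$. For two distinct points, at most one
direction of $J$ has now been specified. If neither has, specify one using a
Borel linear order. Then choose the other direction so that
$J(x,y)\leftrightarrow J(y,x)$ has the desired truth value. In this way
$\approx$ can be made any reflexive symmetric Borel relation, and
$\Psi'(\vec e)$ holds. For E we take $\Psi^\circ=\exists\vec z\,\Psi'$.

For F we must simulate the classical $\exists$, and $\approx$ is at our
disposal. Put
\[
j=\lceil p/\gamma\rceil,\qquad m=\lfloor j/(1-\epsilon)\rfloor+1,\qquad
l=\lfloor\epsilon m\rfloor,
\]
and define
\[
\exists^*z\,\psi:=\forall x_1\cdots\forall x_l\Bigl[\bigvee_{i<i'}x_i\approx x_{i'}
\ \lor\ \exists z\Bigl(\psi\lor\bigvee_i z\approx x_i\Bigr)\Bigr].
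\]
Let $\Psi^\circ$ be the conjunction of the transitivity of $\approx$ with
\begin{equation}\label{eq:many}
\forall x_1\cdots\forall x_j\,\exists y\,\bigwedge_i y\not\approx x_i
\end{equation}
and $\exists^*z_1\cdots\exists^*z_p\,\Psi'$.

In a model of $\Psi^\circ$, the relation $\approx$ is an equivalence. By
\eqref{eq:many}, any $j$ or fewer classes have total measure less than
$1-\epsilon$. If there were at most $m-1$ classes, the $j$ heaviest (or all of
them) would have measure at least $\min(1,j/(m-1))\ge1-\epsilon$. So there are at
least $m$ classes, and some $l$ of them have total measure at most
$l/m\le\epsilon$. Taking the $x_i$ from these classes shows that
$\exists^*z\,\psi$ implies that some $z$ satisfies $\psi$. This proves (1).

For (2), split $\iota$ as before and multiply by a uniform space of $m$ points.
Let $\approx$ mean equality of the new coordinate. Define $J$ as above, treating
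every copy of $e_i$ like $e_i$. Then \eqref{eq:many} holds because
$j/m<1-\epsilon$. Any $l$ distinct classes, together with the copies of $e_i$,
have measure at least
\[
\frac lm+\Bigl(1-\frac lm\Bigr)\frac\gamma p
>\epsilon-\frac1m+\frac{1-\epsilon}{j}>\epsilon.
\]
Since $\Psi'(\vec z)$ holds whenever each $z_i$ is a copy of $e_i$, the last
conjunct holds too.
\end{proof}

\section{Validities and Satisfiabilities}

\subsection{Programs}\label{ssec:programs}

We first isolate the part of the encoding that involves no measures.

\begin{defn}
A \textbf{program} is a universal sentence $\tau$ in which a unary symbol $Z$
and a binary symbol $S$ occur only negatively. A \textbf{run} of $\tau$ is a
classical model of $\tau$ on $\N$ or on some $\{0,\dots,N\}$, in which
$Z=\{0\}$ and $S$ is the successor relation.
\end{defn}

\begin{lma}\label{lma:prog}
Fix $\theta=0.\theta_0\theta_1\cdots\in(0,1)$ with a test $W\in\mathrm{NE}$.
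From a Turing machine $\TM$ and a primitive recursive tree $T$, one can compute
integers $d\ge3$, $N_0\ge2$ and a program $\tau$, whose unary predicates include
$\Dig,\Drop,B,\Stop,\Rec$, with the following properties.
\begin{enumerate}
\item[(R1)] In every run, $\Dig$ holds exactly at the positions $dj+d-1$, and
$\Drop$ exactly at the positions $d2^j-1$, for $j\ge0$. We write
$b_j=\|B(dj+d-1)\|$.
\item[(R2)] If $N\ge N_0$ and $n=\lceil24\log N\rceil$, then $dn\le N$, and every
run on $\{0,\dots,N\}$ has $0.b_0\cdots b_{n-1}\le\theta+2^{-n}$.
\item[(R3)] If $\Stop$ holds somewhere in a run, then $\TM$ halts on empty
input. If $\Rec$ holds infinitely often in a run, then $T$ has an infinite
branch.
\item[(R4)] There is an infinite run, the \emph{intended run}, with
$b_j=\theta_j$ for all $j$. In it, $\Stop$ holds at some positive position if
$\TM$ halts, and $\Rec$ holds infinitely often if $T$ has an infinite branch.
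\item[(R5)] If $W\in\mathrm P$, the non-unary symbols of $\tau$ are binary
symbols $S,R_1,\dots,R_{d-3}$. In the intended run, unary predicates
$X_0,\dots,X_{d-1}$ name the residues modulo $d$, and
$R_i\subseteq X_0\times X_{i+1}$.
\end{enumerate}
\end{lma}

\begin{proof}
Call a structure \emph{ordered} if its universe is a nonempty initial segment of
$\N$ and the symbols $<,Z',S'$ denote order, zero and successor. Equality is
then quantifier-free definable. We first write a universal sentence $\sigma$ for
ordered structures, as a conjunction of three groups of axioms.

\emph{Drops.} Using a binary symbol $G$, assert $G(0,1)$ and
$G(x,y)\to G(x+1,y+2)$, whenever these positions exist. Assert $\Drop(0)$, and
that $G(x,y)$ implies both $\Drop(x)\leftrightarrow\Drop(y)$ and
$\neg\Drop(y+1)$. These axioms force $\Drop=\{2^j-1:j\ge0\}$, and they are
satisfied with $G=\{(x,2x+1):x\in\N\}$.

\emph{Machines.} Consider a deterministic machine with a one-way infinite tape,
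whose cell $x$ is initially blank or holds the value of a given unary predicate
at $x$. Introduce binary relations saying ``at time $t$, cell $x$ holds $a$''
and ``at time $t$, the head is at $x$ in state $q$.'' Write the usual
implications for the initial configuration, for the transitions, and for the
persistence of cells to the left and right of the head. Halting configurations
repeat forever. At time $t$ the head is in a cell $\le t$. So in an ordered
model of these implications, the relations contain every true fact whose
arguments lie in the universe. On $\N$, the true facts themselves satisfy the
implications. We can therefore forbid a machine to reject.

Apply this to $\TM$, and assert that $\Stop(t)$ excludes every nonhalting state
at time $t$. Apply it also to a machine that reads $\Rec$ as
$0^{n_0}10^{n_1}1\cdots$ and rejects on finding $(n_0,\dots,n_i)\notin T$, and
forbid rejection.

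\emph{Digits.} If $W\in\mathrm P$, use a third machine that tests the successive
prefixes of $B$ for membership in $W$, and forbid rejection. In the general
case, the words $u$ whose prefixes of length at most $30\log|u|$ all lie in $W$
form an NP set. Take a definition $\exists\vec R\,\forall\vec x\,\psi$ of this
set, with letter predicate $B$. Give each relation in $\vec R$ an extra argument
$z$, use $z$ as the last position, restrict $\vec x$ to positions $\le z$, and
quantify $z$ universally.

In both cases, in every sufficiently large ordered model, say of size $m$, the
prefixes of $B$ of length at most $30\log m$ lie in $W$. In both cases the axioms
can be satisfied on $\N$ when $B$ lists the digits of $\theta$.

Finally, add axioms saying that $<$ is irreflexive and transitive, that
$S'\subseteq{<}$, that nothing lies strictly between the members of an
$S'$-pair, and that nothing lies below a member of $Z'$. A model of $\sigma$ on
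an initial segment of $\N$ is then ordered as soon as $Z'$ contains $0$ and $S'$
contains the successor relation.

To obtain $\tau$ we replace each position by a block. List the binary symbols of
$\sigma$ as $R_1,\dots,R_{d-3}$; this defines $d$. Assert that the $X_i$ are
disjoint, that $Z\subseteq X_0$, and that
$X_i(x)\land S(x,y)\to X_{(i+1)\bmod d}(y)$. Replace each variable $x$ of
$\sigma$ by variables $x^0,\dots,x^{d-1}$, under the premise
$X_0(x^0)\land\bigwedge_{i<d-1}S(x^i,x^{i+1})$. Read $R_i(x,y)$ as
$R_i(x^0,y^{i+1})$, and read all other atoms on the last members of the blocks.
With the same premises and readings, assert
\[
Z(x^0)\to Z'(x),\qquad S(x^{d-1},y^0)\to S'(x,y).
\]
Let $\Dig$ be $X_{d-1}$, and assert that each of $\Drop,\Stop,\Rec$ implies
$\Dig$.

The symbols $Z,S$ occur only in premises. The complete blocks of a run, if there
are any, form an ordered model of $\sigma$. Conversely, an ordered model of
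$\sigma$ on $\N$ gives a run with $R_i\subseteq X_0\times X_{i+1}$. This proves
(R1) and (R3)--(R5). A run on $\{0,\dots,N\}$ has $m=\lfloor(N+1)/d\rfloor$
complete blocks. Beyond a bound $N_0$ computable from $d$, this $m$ is
sufficiently large, $n\le30\log m$, and $dn\le N$. This proves (R2).
\end{proof}

\subsection{Hardness of Satisfiability}\label{ssec:hard}

\begin{thm}\label{thm:hard}
Let X be E or F, and suppose that $\theta$ is NE-approximable. In $\Lrel$,
finite $\epsilon$X-satisfiability is $\Sigma^0_1$-hard, and countable and
unrestricted $\epsilon$X-satisfiability are $\Sigma^1_1$-hard. If $\theta$ has a
test in $\mathrm P$, one binary relation suffices.
\end{thm}

\begin{proof}
Given $\TM$ and $T$, take $\tau,d,N_0$ from Lemma \ref{lma:prog}. Parts 1 and 2
construct a sentence $\Psi$. Parts 3 and 4 analyze its models, and Part 5
completes the reductions.

\begin{proofpart}[The constants and the vocabulary]
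Write $\tau=\forall\vec x\,\tau_0(\vec x)$ with $\tau_0$ quantifier-free. Let
$k_0\ge2$ bound the number of variables and all arities in $\tau$. Put
\[
k=2k_0+1,\qquad\Lambda=(2k)^k,\qquad c=\frac1{4d}.
\]
Fix a rational $\kappa$ with $0<3\kappa\le\min(\theta,1-\theta)$. Choose $h$ so
large that, with $\lambda=2^{-h}/c$,
\begin{equation}\label{eq:h}
2^{h/8}>\max\Bigl(N_0,\frac{\Lambda+2}{c}\Bigr),\qquad
\frac{2\lambda}{\kappa}\le2^{-h/2},\qquad(2d+6)\lambda<\kappa.
\end{equation}
Note that $N_0,\Lambda,c,d,\kappa$ do not depend on $h$. Put
\[
r=0.\theta_0\cdots\theta_{h-1},\qquad\alpha=0.\theta_h\theta_{h+1}\cdots,
\qquad\text{so that}\quad\theta=r+\lambda c\alpha.
\]
Then $\kappa\le r$ and $r+2\lambda+\kappa\le1$, as Lemma \ref{lma:tr} requires.

Position $n$ is meant to have measure $w_n$. Here $w_0=c$, and $w_{n+1}=w_n/4$
if $n$ has the form $d2^j-1$, while $w_{n+1}=w_n$ otherwise. Thus $w_n=c4^{-j}$
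when $j\ge1$ and $d2^{j-1}\le n<d2^j$. It follows that
\begin{equation}\label{eq:w}
\sum_nw_n=\frac38,\qquad w_n\ge\frac c{n^2}\quad(n\ge1).
\end{equation}

Add to the vocabulary of $\tau$ the unary symbols $\Num,A,Z_0,\dots,Z_{dh}$ and
the binary symbols $U_f,U_g,U_v$. We abbreviate
\begin{align*}
s(x)&=\D(y:S(x,y)),&f(x)&=\D(y:U_f(x,y)),\\
g(x)&=\D(y:U_g(x,y)),&v(x)&=\D(y:\Num(x)\to U_v(x,y)).
\end{align*}
This $v$ is the one used in \eqref{eq:slack}.
\end{proofpart}

\begin{proofpart}[The encoding sentence]
Consider the following axioms. In each inequality, both sides are integrals of
step terms with values in $[0,1]$, and we take their difference as $L$. An
equation stands for two inequalities.
\begin{enumerate}
\item[(A1)] $Z(x)\to\Num(x)$;\quad$S(x,y)\to\Num(y)$;\quad
$\bigwedge_i\Num(x_i)\to\tau_0(\vec x)$.
\item[(A2)] For each symbol $R$ of $\tau$ and each argument place $i$, where
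$\vec x'$ is $\vec x$ with $y$ in place $i$:
\[
\bigl[(Z(x_i)\land Z(y))\lor(S(u,x_i)\land S(u,y))\bigr]\to
\bigl(R(\vec x)\leftrightarrow R(\vec x')\bigr).
\]
\item[(A3)] $\D(Z)\ge c$;\quad$Z(x)\to s(x)\ge c$;\\
$S(x,y)\land\neg\Stop(y)\to s(y)\ge s(x)/4$;\\
$S(x,y)\land\neg\Stop(y)\land\neg\Drop(y)\to s(y)\ge s(x)$.
\item[(A4)] $Z(x)\to v(x)=c$;\quad$S(x,y)\to v(y)=v(x)/2$.
\item[(A5)] $S(x,y)\land\neg\Dig(x)\to f(x)\le f(y)$;\\
$S(x,y)\land\Dig(x)\land\neg B(x)\to f(x)\le f(y)/2$;\\
$S(x,y)\land\Dig(x)\land B(x)\to f(x)\le(c+f(y))/2$.
\item[(A6)] $Z(x)\to Z_0(x)$;\quad$Z_i(x)\land S(x,y)\to Z_{i+1}(y)$ for
$i<dh$;\\
$Z_{dj+d-1}(x)\to B(x)$ for each $j<h$ with $\theta_j=1$;\\
$Z_{dh}(x)\to\D(A)\le f(x)$.
\item[(A7)] $S(x,y)\land\neg\Rec(x)\to g(x)\le g(y)/2$.
\end{enumerate}
For countable $\epsilon$E-satisfiability we add a binary symbol $\approx$ and
\begin{enumerate}
\item[(A8)] $x\approx x$;\quad$\Num(x)\to\D(y:x\approx y)\le g(x)$.
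\end{enumerate}
For unrestricted $\epsilon$E-satisfiability we add (A8), a binary symbol $H$,
and
\begin{enumerate}
\item[(A9)] $\Num(x)\land\Num(y)\land x\not\approx y\to
\D(H_x\mathbin\triangle H_y)\ge c/2$.
\end{enumerate}
Every axiom has at most $k$ free variables. Let $\chi$ be the conjunction of all
instances obtained by substituting variables from $x_1,\dots,x_k$, with
repetitions allowed. Put
\[
\Phi=\mathsf Ax_1\cdots\mathsf Ax_k\,\chi,\qquad\Psi=\Phi^{\mathrm X}.
\]
For countable and unrestricted $\epsilon$F-satisfiability, $\Psi$ has the
further conjunct
\begin{equation}\label{eq:pos}
\forall x\,\Bigl[\Num(x)\to
\Av\bigl(r+\lambda\|A(y)\|+\kappa\|U_g(x,y)\|\bigr)\Bigr].
\end{equation}
In each case $\Psi$ is computable from $\TM$ and $T$.
\end{proofpart}

\begin{proofpart}[Recovering a run]
Suppose that $\Phi$ is $\eta$-true in $(\M,\D)$, where $0\le\eta<1$. Call a
sequence of $j\le k$ points \emph{good} if it makes
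$\mathsf Ax_{j+1}\cdots\mathsf Ax_k\,\chi$ $\eta$-true. The empty sequence is
good, and every good sequence extends to a good sequence of length $k$. Hence
every axiom is $\eta$-true whenever its variables are assigned entries of a
single good sequence.

Call $y$ \emph{free over} a finite set $P\subseteq M$ if appending $y$ preserves
goodness, for every good sequence of length less than $k$ with entries in $P$.
Such a point is also free over every subset of $P$. If $|P|\le2k$, the points
that are not free over $P$ lie in a set of measure at most $\Lambda\eta$.

Given $a_0,a_1,\dots\in M$, put $C_0=Z^\M$ and $C_{n+1}=\{y:S(a_n,y)\}$. A finite
or infinite sequence $(a_n)$ is a \emph{chain} if, for each of its indices $n$,
\[
\D(C_n)>\Lambda\eta,\qquad a_n\in C_n,\qquad a_n\text{ is free over }\{a_{n-1}\}.
\]
Here and below, $a_{-1}$ is to be omitted. In a chain, $(a_n)$ and
$(a_n,a_{n+1})$ are good for each $n$.

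\begin{lma}\label{lma:decode}
For every chain there is a run on its index set in which each unary predicate
of $\tau$ other than $Z$ holds at $n$ iff it holds at $a_n$.
\end{lma}

\begin{proof}
Let $I$ be a set of at most $k_0$ indices, and put
$P_I=\{a_{n-1}:n\in I\}$. A \emph{transversal} of $I$ is a sequence
$(e_n)_{n\in I}$, listed in increasing order of $n$, such that $e_n\in C_n$ is
free over $P_I$ together with the earlier entries. Transversals exist, are good,
and restrict to transversals of subsets of $I$.

We claim that two transversals $\vec e,\vec e\,'$ of $I$ satisfy the same atomic
formulas of $\tau$. Choose a third one, $\vec e\,''$, whose entries are free
over $P_I$, $\vec e$, $\vec e\,'$ and its own earlier entries. This is possible
because at most $4k_0\le2k$ points are involved. The concatenations
$\vec e\,\vec e\,''$ and $a\,\vec e\,\vec e\,''$, for $a\in P_I$, are good. By
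(A2), we may replace one occurrence of $e_n$ by $e''_n$ in any atom with
arguments among $\vec e,\vec e\,''$. For this we take $u=a_{n-1}$ if $n>0$, and
use $Z$ if $n=0$. Repeating the replacement shows that $\vec e$ and $\vec e\,''$
satisfy the same atoms. The same argument applies to $\vec e\,'$, which proves
the claim.

Evaluating atoms on transversals therefore defines a structure on the index set.
By (A1), all entries of transversals satisfy $\Num$, and so this structure
satisfies $\tau$. It satisfies $Z(0)$. For a transversal of $\{n,n+1\}$, the
sequence $(a_{n-1},a_n,e_n,e_{n+1})$ is good. Since $S(a_n,e_{n+1})$ holds and
$a_n,e_n\in C_n$, axiom (A2) gives $S(e_n,e_{n+1})$. So the structure satisfies
$S(n,n+1)$.

Because $Z$ and $S$ occur only negatively, we may shrink them to zero and
successor, obtaining a run. The assertion about unary predicates holds because
$(a_n)$ is a transversal of $\{n\}$.
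\end{proof}
\end{proofpart}

\begin{proofpart}[Removing the slack]
Assume throughout this part that $\TM$ does not halt.

\begin{lma}\label{lma:stable}
Suppose that $\Phi$ is $\eta$-true.
\begin{enumerate}
\item If $0<\eta\le2^{-h/2}$, then $\D(A)+\inf_uv(u)\le c\alpha+(2d+6)\eta$.
\item If $\eta=0$, then $\D(A)\le c\alpha$, and there is an infinite chain
avoiding any given null set.
\end{enumerate}
\end{lma}

\begin{proof}
We build a chain one point at a time, maintaining
\begin{equation}\label{eq:C}
\D(C_i)\ge w_i-(i+1)\eta.
\end{equation}
For $i=0,1$ this follows from the first line of (A3). Suppose that
$a_0,\dots,a_i$ is a chain and $i\ge1$. By Lemma \ref{lma:decode}, (R1) and
(R3), $\Stop(a_i)$ fails, and $\Drop(a_i)$ holds only if $w_{i+1}=w_i/4$. So
(A3) gives
\[
\D(C_{i+1})=s(a_i)\ge\frac{w_{i+1}}{w_i}\,\D(C_i)-\eta,
\]
which proves \eqref{eq:C} for $i+1$. We can choose $a_i$ as long as the right
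side of \eqref{eq:C} exceeds $\Lambda\eta$. For $\eta=0$ this is always so, and
we can avoid a given null set.

Now let $0<\eta\le2^{-h/2}$ and $N=\lfloor\eta^{-1/4}\rfloor$. By \eqref{eq:h},
$N\ge N_0$. For $i\le N$, \eqref{eq:h} and \eqref{eq:w} give
\[
w_i-(i+1)\eta\ge c\eta^{1/2}-2\eta^{3/4}>\Lambda\eta.
\]
Hence there is a chain $a_0,\dots,a_N$. Let $b_j$ be the digits of its run, and
put $n=\lceil24\log N\rceil$. As $\eta^{-1/4}\le N^2$ and $h\le2\log(1/\eta)$,
we have
\[
n\ge3\log(1/\eta)\ge h+\log(1/\eta),\qquad\text{so}\quad2^{h-n}\le\eta.
\]
By (R2), $dn\le N$ and $0.b_0\cdots b_{n-1}\le\theta+2^{-n}$. By (A6),
$Z_i(a_i)$ holds for $i\le dh$, and so $0.b_0\cdots b_{h-1}\ge r$. Subtracting
and multiplying by $2^h$, we obtain
\[
0.b_h\cdots b_{n-1}\le\alpha+\eta.
\]
Applying (A5) along the $j$th block gives
\[
f(a_{dj})\le\tfrac12\bigl(cb_j+f(a_{dj+d})\bigr)+d\eta.
\]
Iterate this for $h\le j<n$. The errors form a geometric series, and $f\le1$.
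Together with (A6), this yields
\[
\D(A)\le f(a_{dh})+\eta\le c(\alpha+\eta)+2^{h-n}+2d\eta+\eta
\le c\alpha+(2d+3)\eta.
\]
Also, (A4) gives $v(a_n)\le c2^{-n}+2\eta\le3\eta$. This proves (1). A $0$-true
sentence is $\eta$-true for all $\eta>0$, so the inequality in (2) follows by
letting $\eta\to0$.
\end{proof}

Consider any model of $\Psi$. Its slack is
$\eta^*=(\lambda/\kappa)(\beta-c\alpha)$, which is at most $2^{-h/2}$ by
\eqref{eq:h}, since $\beta\le2$. If $\eta^*>0$, then $\Phi$ is $\eta^*$-true by
Lemma \ref{lma:tr}. Lemma \ref{lma:stable}(1) then gives
\[
\eta^*\le\frac{(2d+6)\lambda}{\kappa}\,\eta^*<\eta^*,
\]
a contradiction. Therefore \emph{$\Phi$ is $0$-true in every model of $\Psi$},
and Lemma \ref{lma:stable}(2) applies to every such model.
\end{proofpart}

\begin{proofpart}[The reductions]
We begin with a countable model $\M_0$. Its universe is the disjoint union of:
\begin{itemize}
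\item the set $\Num=\N$, carrying the intended run, with $\D(n)=w_n$ and
$Z_i=\{i\}$;
\item three sets $Y_f,Y_g,Y_v$, each consisting of points of measures
$c/2,c/4,\dots$;
\item a single point of measure $c\alpha$, which forms $A$;
\item a point $\iota$ carrying the remaining measure.
\end{itemize}
The relations of $\tau$ hold only within $\Num$. Every number in $[0,c]$ is the
measure of a subset of each set $Y$. So we can choose
$U_f\subseteq\Num\times Y_f$, and likewise $U_g$ and $U_v$, such that
\[
f(n)=c\cdot0.\theta_j\theta_{j+1}\cdots\quad(j=\lfloor n/d\rfloor),\qquad
v(n)=c2^{-n},\qquad g(n)=c2^{-i}.
\]
Here $i\ge0$ is least with $\Rec(n+i)$, and $g(n)=0$ if there is no such $i$.

Axioms (A1)--(A7) hold exactly, at all tuples. Also $r+\lambda\D(A)=\theta$, and
$v>0$ everywhere, since $v=1$ outside $\Num$. By Lemma \ref{lma:tr}(2), passing
to $\M_0^{[K]}$ gives a model of the translation of these axioms. The same holds
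for each modification of $\M_0$ below.

\medskip\noindent\textbf{Finite satisfiability.}
Fix $T$ and let $\TM$ vary. Suppose that $\TM$ halts, and take $N\ge1$ with
$\Stop(N)$ in the intended run. Delete the numbers above $N$ and give their
measure to $\iota$. The axioms remain true, because $\Stop(N)$ exempts $N$ from
(A3). Within each of $Y_f,Y_g,Y_v$, merge the points that are related to the same
numbers. The result is finite, and it yields a finite model of $\Psi$.

Suppose that $\TM$ does not halt. By Part 4, every model of $\Psi$ contains an
infinite chain for $\eta=0$. By (A4), $v(a_n)=c2^{-n}$, so its points are
distinct. Thus $\Psi$ has a finite model iff $\TM$ halts.

\medskip\noindent\textbf{Countable and unrestricted satisfiability.}
Fix a nonhalting $\TM$ and let $T$ vary. Suppose that $T$ has an infinite
branch. Then $g>0$ on $\Num$ in $\M_0$. For F, this makes \eqref{eq:pos} true in
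$\M_0^{[K]}$, which is thus a countable model of $\Psi$.

For E, split each number $n$ into finitely many points of measure at most
$g(n)$, and let $\approx$ be equality. This gives a countable model satisfying
(A8). To satisfy (A9) as well, add the set $Y_H=\{0,1\}^{\Num}$ with $c$ times
the fair coin measure, taking this mass from $\iota$. Let $H(x,z)$ hold iff
$x\in\Num$, $z\in Y_H$ and $z(x)=1$.

Conversely, take a model of $\Psi$ in the class under consideration. We claim
that it contains an infinite chain with $g(a_n)>0$ for all $n$. There are three
cases, each using Lemma \ref{lma:stable}(2).

For F, sentence \eqref{eq:pos} gives $r+\lambda\D(A)+\kappa g(x)>\theta$ for all
$x\in\Num$. Since $\D(A)\le c\alpha$, we get $g>0$ on $\Num$. Any infinite chain
will do.

For E over countable models, the points of measure zero form a null set. Choose
a chain avoiding it. Then (A8) gives $g(a_n)\ge\D(a_n)>0$.

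For E over all models, we use the product measurability of $H$. Its sections lie
in a countably generated $\sigma$-algebra, which has a countable family $(V_i)$
that is dense for the distance $\D(V\mathbin\triangle V')$. The sets
\[
O_i=\{x\in\Num:\D(H_x\mathbin\triangle V_i)<c/4\}
\]
are measurable by Fubini's theorem, and they cover $\Num$. Choose a chain
avoiding those $O_i$ that are null. Then $a_n$ lies in some $O_i$ of positive
measure. For almost every $y\in O_i$ the pair $(a_n,y)$ is good, so (A9) forces
$a_n\approx y$. Now (A8) gives $g(a_n)>0$, and the claim is proved.

If $\Rec(a_m)$ failed for all $m\ge n$, then (A7) would give $g(a_n)\le2^{-j}$
for every $j$, contradicting the claim. So $\Rec$ holds infinitely often in the
run of Lemma \ref{lma:decode}. By (R3), $T$ has an infinite branch. This proves
$\Sigma^1_1$-hardness.

\medskip\noindent\textbf{One binary relation.}
Suppose that $W\in\mathrm P$. By (R5), all symbols are unary or binary. Name the
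sets $Y_f,Y_g,Y_v,Y_H$ by unary predicates, and put
\[
\delta_S=\bigvee_i\bigl(X_i(x)\land X_{(i+1)\bmod d}(y)\bigr),\quad
\delta_{R_i}=X_0(x)\land X_{i+1}(y),\quad
\delta_{U_f}=\Num(x)\land Y_f(y),
\]
and similarly for $U_g,U_v,H$. Since $d\ge3$ and $1\le i\le d-3$, these sets and
their transposes are pairwise disjoint. In every model constructed above,
$\D(\iota)\ge1-\frac38-5c>\frac15$. So after multiplication by $K$ colors, these
models are oriented, with distinguished point $(\iota,0)$ and $\gamma=1/(5K)$. By
Lemma \ref{lma:one}, we may replace $\Psi$ by $\Psi^\circ$ in each reduction.
\qedhere
\end{proofpart}
\end{proof}

\subsection{Definability of Finite and Countable Satisfiability}\label{ssec:def}

For the finite case we use witness trees and linear programming, as Yang does
for monadic languages \cite[Section 3.2]{Yang}.

\begin{thm}\label{thm:upper}
Let $\epsilon\in(0,1)$ be computable. In every language, finite
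$\epsilon$X-satisfiability is $\Sigma^0_1$ and countable
$\epsilon$X-satisfiability is $\Sigma^1_1$.
\end{thm}

\begin{proof}
Put the sentence in prenex form \cite{Terwijn}. In a finite structure, its truth
is witnessed by a finite tree of choices. Given the values of the earlier
variables, the tree chooses a point for a classical $\exists$, all points for a
classical $\forall$, and a set of points for $\mathsf Q$. The matrix must hold
along every branch, and each set $V$ chosen for $\mathsf Q$ must satisfy
$\D(V)\rhd\theta$.

Enumerate the finite structures and the trees whose branches satisfy the matrix.
For each, the maximum over probability vectors $\D$ of $\min_V\D(V)$ is a
rational $q$ that linear programming computes (take $q=1$ if there is no $V$).
Accept if $q\rhd\theta$.

A countable model consists of a subset of $\N$, interpretations of finitely many
symbols, and a sequence of weights summing to $1$. Quantify existentially over
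these objects and over the truth sets of the subformulas. The truth clauses are
arithmetical in these data.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:A} and \ref{thm:B}(1)]
Combine Theorems \ref{thm:hard} and \ref{thm:upper}, and use duality for
validity. If $\epsilon$ is polynomial-time computable, both thresholds have tests
in P. A symbol $R$ of larger arity simulates $J(x,y)$ by $R(x,y,\dots,y)$. Any
further symbols can be interpreted by empty relations and constant functions,
which keeps our models Borel.
\end{proof}

\subsection{The Remaining Error Parameters}\label{ssec:rest}

We now work in $\Lrel$, possibly with equality, and let the threshold vary over
$(0,1)$. Truth in a finite model persists when the threshold is lowered.

\begin{defn}
The \textbf{value} $\val_{\mathrm X}(\phi)$ is the supremum of the thresholds at
which $\phi$ has a finite model in X-logic, or $0$ if there are none.
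\end{defn}

The next lemma is a sampling argument of the kind used in property testing
\cite{GGR}. The passage to a Borel model in its proof follows an idea of Kuyper
and Terwijn \cite{KT}.

\begin{lma}[sampling]\label{lma:sample}
Let $\phi$ be a prenex sentence with $k\ge1$ quantifiers. Let $0<\gamma<t<1$ and
$N=\lceil100k^2/\gamma^4\rceil$. If $\phi$ has any model at threshold $t$, then
it has a model at threshold $t-\gamma$ with at most $(k+1)N^k$ points, whose
weights are multiples of $1/N$.
\end{lma}

\begin{proof}
We first find measurable sets $H_j\subseteq M^j$, for $0\le j\le k$, such that
$H_0$ contains the empty tuple and $H_k$ is defined by the matrix of $\phi$. For
$\vec a\in H_j$, the section of $H_{j+1}$ at $\vec a$ must satisfy the following
condition, depending on the next quantifier:
\begin{itemize}
\item for $\mathsf Q$, it has measure at least $t$;
\item for a classical $\forall$, it has measure $1$ and contains the entries of
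$\vec a$;
\item for a classical $\exists$, it contains $\sigma_j(\vec a)$, where
$\sigma_j\colon M^j\to M$ is measurable.
\end{itemize}

For F, define $H_j$ by downward recursion as the set of all tuples meeting the
relevant condition. By Fubini's theorem it is product measurable. By induction
it contains all tuples that satisfy the corresponding subformula.

For E, we first change the model. The finitely many relations in $\phi$ are
product measurable over some countable family of measurable sets. The indicator
functions of this family give a measurable map $\pi\colon M\to\{0,1\}^\N$, and
the relations are pullbacks of Borel relations. If equality is among them, then
$\pi$ is injective, so equality is the pullback of equality. Give $\{0,1\}^\N$
the completed image measure.

By induction, E-truth passes from $\vec a$ to $\pi(\vec a)$. In the case of
$\mathsf Q$, an analytic set whose preimage contains a set of measure at least
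$t$ has measure at least $t$, since each of its Borel supersets does. So we may
assume that the model is Borel. Let $H_j$ be the analytic set defined by the
corresponding subformula, and obtain $\sigma_j$ from the Jankov--von Neumann
theorem. In this case ``measurable'' means universally measurable, a property
that is preserved by composition.

Draw independent samples $p_1,\dots,p_N$ from $\D$. Call a tuple
\emph{reachable} if it is built by appending the value of $\sigma_j$ at each
classical $\exists$, and a sample at each other quantifier. The reachable tuples
of length less than $k$ are described by at most $kN^k$ choices of a length and
of sample indices. Fix such a choice and condition on the samples it uses.
Suppose that the resulting tuple lies in $H_j$.

If the next quantifier is a classical $\forall$, then almost surely all samples
lie in the section. Suppose that it is $\mathsf Q$. At least $N-k$ samples are
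unused. By Hoeffding's inequality \cite{Hoeffding}, more than
\[
(t-\gamma/2)(N-k)\ge(t-\gamma)N
\]
of them lie in the section, except with probability at most
$e^{-\gamma^2(N-k)/2}\le e^{-\gamma^2N/4}$. Since
\[
kN^k\le e^{2k\sqrt N}<e^{\gamma^2N/4},
\]
there is an outcome in which none of these events fails.

Take the substructure on the samples and the entries of reachable tuples, with
the empirical measure of the samples. It has at most $(k+1)N^k$ points. By
downward induction, every reachable tuple in $H_j$ satisfies the corresponding
subformula at threshold $t-\gamma$.
\end{proof}

\begin{lma}\label{lma:val}
The real $\val_{\mathrm X}(\phi)$ is NE-approximable, and it is computable
uniformly in $\phi$. If $\val_{\mathrm X}(\phi)\ne\theta$, then the following are
equivalent: $\phi$ has a model at threshold $\theta$; it has a finite one;
$\val_{\mathrm X}(\phi)>\theta$.
\end{lma}

\begin{proof}
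Given a word $w$ of length $n$, put $q=0.w$ and $\gamma=2^{-n-1}$. Accept if
$q\le2\gamma$. Otherwise, guess a model as in Lemma \ref{lma:sample} for this
$\gamma$, and accept if $\phi$ holds in it at threshold $q-2\gamma$. For fixed
$\phi$, this takes nondeterministic time $2^{O(n)}$.

Acceptance implies $q\le\val_{\mathrm X}(\phi)+2^{-n}$. If
$2\gamma<q\le\val_{\mathrm X}(\phi)$, then $\phi$ has a model at threshold
$q-\gamma$, and Lemma \ref{lma:sample} supplies an accepting guess. We have
therefore described a test for the value. Exhaustive search decides this test
uniformly in $\phi$.

If $\val_{\mathrm X}(\phi)>\theta$, there is a finite model at threshold
$\theta$ by monotonicity. If there is any model at threshold $\theta$, then Lemma
\ref{lma:sample} gives $\val_{\mathrm X}(\phi)\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(2)]
If $\theta$ is not NE-approximable, it is not the value of any sentence. By
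Lemma \ref{lma:val}, all three satisfiability problems equal
$\{\phi:\val_{\mathrm X}(\phi)>\theta\}$. With an oracle for $\epsilon$, we
decide this set by approximating the two distinct reals until they separate.
Conversely, Example \ref{ex:q} recovers the rational cut of $\theta$ from the
satisfiability problem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:C}]
The numbers $1-\val_{\mathrm E}(\phi)$ and $\val_{\mathrm F}(\phi)$ form a
uniformly computable sequence. Inside the given interval, compute nested closed
rational intervals with positive lengths tending to zero, such that the $n$th
interval omits the $n$th number. Their common point $\epsilon$ is computable,
and neither of its thresholds is a value in the corresponding logic. The
decision procedure of the preceding proof applies to both E and F, with no
oracle.
\end{proof}

\section{Future Work}\label{sec:future}

\subsection{Bounded Arity}
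For a general NE-approximable threshold, our reduction uses relations whose arity
depends on the running time of the test. We do not know exactly which computable
$\epsilon$ make the logic of one binary relation undecidable. By Theorems
\ref{thm:A} and \ref{thm:B}, the corresponding thresholds include the
polynomial-time computable reals and are all NE-approximable.

\subsection{Unrestricted Validity}
For NE-approximable $\epsilon$, we prove only a lower bound for validity over all
models. It remains to find a matching upper bound, or to show that uncountable
models make the problem harder than $\Pi^1_1$.

\end{document}
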